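\documentclass[aps,pre,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Harmonic Memory and the Limits of Measuring Memory in Linear Random Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The memory uncertainty relation of Haruna and Nakajima bounds the memory function of a reservoir from below by its harmonic memory. We ask whether an experiment of limited length can establish more than this bound. We treat stable linear networks of $N$ neurons with isotropic noise of fixed positive strength and a readout from all neurons. At each of $T$ time steps, the experimenter may set the whole state adaptively and observe the response exactly. For Gaussian weights of variance $\alpha/N$ with $0<\alpha<1$, we determine the largest lower bound on the memory function that a procedure valid for all stable networks can return as $N\to\infty$. For $T=N^\gamma$, it is the harmonic memory if $0<\gamma<2/3$. It then rises through a strictly increasing sequence of values, with jumps at $\gamma=2/3,4/5,6/7,\dots$, and stays below the memory function for every $\gamma<1$. The reason is that a rank-one change of the weights, which no experiment of that length can detect, removes all but an arbitrarily small part of the remaining memory. Measuring the memory function of an unknown stable network therefore takes $N^{1-o(1)}$ steps, whereas certifying its harmonic memory takes a number of steps independent of $N$.
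\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The usual first test of a dynamical system as a reservoir is to measure how well past inputs can be recovered from its present state. The outcome is the memory function $m(k)$, the coefficient of determination of the best linear readout at delay $k$~\cite{Jaeger2002}. For a physical reservoir~\cite{Tanaka2019}, the connections are typically unknown, and $m(k)$ has to be inferred by driving the system for a limited time. It is thus a basic question how much memory such an experiment can establish.

For known connections, much has been learned about the effect of noise in orthogonal networks~\cite{White2004}, the role of non-normality~\cite{Ganguli2008}, and the covariance spectrum of Gaussian networks~\cite{ZavatoneVeth2026}. On the side of measurement, the standard estimate of $m(k)$ is known to be biased for finite recordings~\cite{Dambre2012} and numerically delicate~\cite{Ballarin2024}. Recently, Haruna and Nakajima~\cite{Haruna2026} introduced the harmonic memory $h(k)$, which is computed without inverting the state covariance, and derived the memory uncertainty relation $m(k)\geq h(k)$. They found equality for shift registers, and asymptotic equality for orthogonal networks under an annealed approximation. For random Gaussian networks (RGNs), they observed a gap numerically.

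Here, we prove that this gap persists in large linear RGNs, and we determine how much of it is experimentally accessible. We allow experiments with complete and adaptive control of all $N$ neurons, and we require only that they do not overstate the memory of any stable network. The harmonic memory can be certified in a number of steps that does not grow with $N$. For an RGN, nothing more can be certified in $N^\gamma$ steps if $\gamma<2/3$. In this sense, the uncertainty relation is sharp even though it is a strict inequality. Longer experiments certify exactly the successive members of a hierarchy of harmonic memories, none of which reaches $m(k)$.

The closest earlier results concern the explained variance in regression with independent samples and an unknown covariance. Verzelen and Gassiat~\cite{Verzelen2018} showed that it cannot be estimated consistently if the dimension is polynomially larger than the sample size. Kong and Valiant~\cite{Kong2018} gave moment estimators that reach any fixed accuracy with sublinearly many samples, together with worst-case lower bounds. These lower bounds are for passive sampling and do not constrain an experimenter who chooses the probes. Adaptive matrix-vector products have been studied for symmetric matrices~\cite{Simchowitz2018,Chewi2023}. The reduction of Chewi et al.~\cite{Chewi2023} replaces $T$ adaptive products by about $T^2$ nonadaptive ones, which confines it to $T\lesssim\sqrt N$. For our problem, we give a reduction that uses only $\Oh(T\log^2N)$ passive observations.

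The rest of the paper proceeds as follows. Section~\ref{sec:model} defines the networks and the experiments. In Sec.~\ref{sec:results}, we first construct the hierarchy of harmonic memories. Second, we show that it describes the certifiable memory. Third, we construct the undetectable change of weights on which this result rests. Section~\ref{sec:conclusion} discusses the scope of the results and the origin of the methods. Three lemmas are proved in the appendices.

\section{Model}
\label{sec:model}
We consider the linear echo-state network
\begin{equation}
\bm{x}(t+1)=W\bm{x}(t)+s(t+1)\bm{v}+\bm{z}(t),
\label{eq:esn}
\end{equation}
where $\bm{x}(t)\in\mathbb{R}^N$ and $\|\bm{v}\|=1$. The input $s(t)$ and the noise $\bm{z}(t)$ are centered, white, and mutually uncorrelated, with variance $1$ and covariance $\beta I$, respectively. All neurons are read out. The noise strength $\beta>0$ and the delay $k\geq0$ are fixed throughout. The input-state correlation and the state covariance are~\cite{White2004}
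\begin{equation}
\bm{p}_k=W^k\bm{v},\qquad
C=\sum_{l=0}^\infty W^l\left(\bm{v}\bm{v}^\T+\beta I\right)W^{l\T}\succeq\beta\left(I+WW^\T\right).
\label{eq:c}
\end{equation}
A readout weight $\bm{u}$ has the coefficient of determination $F(\bm{u})=2\bm{u}^\T\bm{p}_k-\bm{u}^\T C\bm{u}$. Its maximum over $\mathbb{R}^N$ is $m(k)$, and its maximum over the multiples of $\bm{p}_k$ is $h(k)$~\cite{Haruna2026}. Completing the square gives
\begin{equation}
m(k)=F(\bm{u})+\left\|C^{-1/2}(\bm{p}_k-C\bm{u})\right\|^2\qquad\text{for every }\bm{u}.
\label{eq:square}
\end{equation}

For $\Lambda\geq1$ and $0<\kappa<1$, we call $W$ \textit{$(\Lambda,\kappa)$-stable} if $\|W^l\|\leq\Lambda\kappa^l$ for all $l\geq0$. Let $G$ be an $N\times N$ matrix with independent $\mathcal{N}(0,1/N)$ entries. An RGN has $W=\sqrt\alpha\,G$ with fixed $0<\alpha<1$, and an independent $\bm{v}$ that is uniform on the unit sphere. Reference~\cite{Haruna2026} also divides by the spectral radius of $G$, which tends to $1$. Our results are stated and proved without this random factor.

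We say that an event holds with high probability if its probability tends to $1$ as $N\to\infty$. Bai and Yin~\cite{Bai1986} proved that $\limsup_{N\to\infty}\|G^l\|\leq l+1$ almost surely for each $l$. By submultiplicativity, for any $0<t<\kappa<1$ there is a $\Lambda$ such that $tG$ is $(\Lambda,\kappa)$-stable with high probability. The notation $\Ot(\cdot)$ hides constants and fixed powers of $\log N$.

An \textit{experiment of length $T$} is given $\bm{v}$, $\beta$, and $k$, but not $W$. It chooses probes $\bm{x}_1,\dots,\bm{x}_T\in\mathbb{R}^N$ and observes the exact responses $W\bm{x}_t$. Each probe may depend on all earlier responses and on private random numbers. We call the totality of these data the \textit{record}. One step of Eq.~(\ref{eq:esn}) can be generated from one response. The definition thus includes passive recording from a prepared state, feedback through the input, stimulation of arbitrary neurons, and resetting of the state.

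An \textit{estimator} is a sequence of experiments of lengths $T=T(N)$, each of which returns a number $\hat m$. We call it \textit{sound} if, for all $\Lambda$, $\kappa$, and $\delta>0$,
\begin{equation}
\sup_{\bm{v},\ (\Lambda,\kappa)\text{-stable }W}\ \Pr\left[\hat m>m(k)+\delta\right]\to0\qquad(N\to\infty).
\label{eq:sound}
\end{equation}
We call it \textit{consistent} if the same holds for the event $|\hat m-m(k)|>\delta$. A sound estimator certifies a lower bound on the memory without assuming that $W$ was drawn from a particular ensemble.

\section{Results}
\label{sec:results}

\subsection{A Hierarchy of Harmonic Memories}
\label{subsec:hierarchy}
Let $w$ be a finite word in the letters $+$ and $-$. For a matrix or an operator $B$, let $w(B)$ be the product obtained by replacing $+$ with $B$ and $-$ with $B^\T$. The \textit{depth} $d(w)$ is the number of places where $+$ is directly followed by $-$. Deleting letters never increases the depth. A word of depth $d$ has at most $2d+2$ runs of equal letters, so $\|w(B)\|\leq\Lambda^{2d+2}$ if $B$ is $(\Lambda,\kappa)$-stable.

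The harmonic readout is a multiple of $w(W)\bm{v}$ for the word $w={+}^k$, which has depth $0$. We obtain a hierarchy by admitting all words of depth less than $j$. Its large-$N$ limit is expressed in Voiculescu's Fock space model of a Gaussian matrix~\cite{Voiculescu1991}. Let $\cF$ be the real Hilbert space with an orthonormal basis $e_w$ indexed by all words, including the empty word $\emptyset$. We define
\begin{equation}
c\,e_w=e_{+w}+\begin{cases}e_{w'}&\text{if }w={-}w',\\0&\text{otherwise,}\end{cases}
\qquad
c^\T e_w=e_{-w}+\begin{cases}e_{w'}&\text{if }w={+}w',\\0&\text{otherwise.}\end{cases}
\label{eq:fock}
\end{equation}
The operator $c^l$ deletes up to $l$ leading minus signs and uses its remaining steps to prepend plus signs. It is therefore a sum of $l+1$ partial isometries, and $\|c^l\|\leq l+1$. In general, $w(c)e_{w'}$ is $e_{ww'}$ plus a sum of basis vectors whose words arise from $ww'$ by deleting letters.

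We put $p_*=\alpha^{k/2}e_{+^k}$ and
\begin{equation}
C_*=\sum_{l=0}^\infty\alpha^l\left(e_{+^l}e_{+^l}^\T+\beta c^lc^{l\T}\right),\qquad
F_*(y)=2\langle y,p_*\rangle-\langle y,C_*y\rangle.
\end{equation}
The operator $C_*$ is bounded and satisfies $C_*\succeq\beta I$. With $\cF_j$ the closed span of the $e_w$ with $d(w)<j$, we define
\begin{equation}
H_j(k)=\max_{y\in\cF_j}F_*(y)\quad(j=1,2,\dots),\qquad M(k)=\max_{y\in\cF}F_*(y).
\label{eq:hj}
\end{equation}
We call $H_j(k)$ the \textit{harmonic memory of order $j$}.

\begin{theorem}
\label{thm:hierarchy}
For an RGN, $h(k)\to H_1(k)$ and $m(k)\to M(k)$ in probability as $N\to\infty$. Moreover,
\begin{equation}
\frac{\alpha^k}{\alpha^k+\beta(1-\alpha^{k+1})/(1-\alpha)^2}=H_1(k)<H_2(k)<\dots<M(k)=\lim_{j\to\infty}H_j(k).
\label{eq:strict}
\end{equation}
\end{theorem}

We pass between $\cF$ and $\mathbb{R}^N$ with the following lemma, which is proved in Appendix~\ref{sec:a1}.

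\begin{lemma}
\label{lem:embed}
Fix $D$, and let $\mathcal{V}$ be the set of words of depth at most $D$ and length at most $\log^3N$. There is an isometry $U$ from $\operatorname{span}\{e_w:w\in\mathcal{V}\}$ into $\mathbb{R}^N$, determined by $(G,\bm{v})$, with the following properties. It becomes $OU$ when $(G,\bm{v})$ is replaced by $(OGO^\T,O\bm{v})$ with $O$ orthogonal. It satisfies $Ue_\emptyset=\bm{v}$ and $G^l\bm{v}\in\operatorname{span}\{Ue_{+^i}:i\leq l\}$ for $l\leq\log^3N$. With high probability,
\begin{equation}
\|GUe_w-Uce_w\|=\Ot(N^{-1/2})\ \text{ if }{+}w\in\mathcal{V},\qquad
\|G^\T Ue_w-Uc^\T e_w\|=\Ot(N^{-1/2})\ \text{ if }{-}w\in\mathcal{V}.
\label{eq:onestep}
\end{equation}
\end{lemma}

We extend $U$ by zero to the other basis vectors. Note that $|\mathcal{V}|=\Ot(1)$. For fixed $0<t<1$, we have with high probability
\begin{equation}
w(tG)\,Ue_{w'}=U\,w(tc)e_{w'}+\Ot(N^{-1/2})\qquad\text{for all }ww'\in\mathcal{V}.
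\label{eq:transfer}
\end{equation}
To see this, move $U$ to the left one letter at a time. Each move is covered by Eq.~(\ref{eq:onestep}), because $\mathcal{V}$ is closed under deletion of letters. The products on either side of each error term are bounded by stability.

Now let $y$ have finite support, and take $D$ larger than the depths in that support. We apply Eq.~(\ref{eq:transfer}) with $t=\sqrt\alpha$ to each term of the geometrically convergent series in Eq.~(\ref{eq:c}). This gives, in probability,
\begin{equation}
\bm{p}_k=Up_*+o(1),\qquad CUy=UC_*y+o(1),\qquad F(Uy)=F_*(y)+o(1).
\label{eq:limits}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Take $\bm{u}=Uy$ in Eq.~(\ref{eq:square}), with $y$ finitely supported and arbitrarily close to $C_*^{-1}p_*$. Since $C\succeq\beta I$, Eq.~(\ref{eq:limits}) yields $m(k)\to M(k)$. The density of finitely supported vectors also gives $H_j(k)\to M(k)$.

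From Eq.~(\ref{eq:fock}),
\begin{equation}
c^lc^{l\T}e_{+^k}=\sum_{i=0}^{\min(l,k)}\ \sum_{n=0}^{l-i}e_{+^{n+i}\,-^n\,+^{k-i}}.
\end{equation}
The terms with $n=0$ equal $e_{+^k}$, and the others have depth $1$. Hence the projection of $C_*p_*$ onto $\cF_1$ is $\mu p_*$, where
\begin{equation}
\mu=\alpha^k+\beta\sum_{l=0}^\infty\alpha^l\left(1+\min(l,k)\right)=\alpha^k+\beta\frac{1-\alpha^{k+1}}{(1-\alpha)^2}.
\end{equation}
The maximizer of $F_*$ on $\cF_1$ is thus $p_*/\mu$, and $H_1(k)=\alpha^k/\mu$. By Eq.~(\ref{eq:limits}), $h(k)=\|\bm{p}_k\|^4/\bm{p}_k^\T C\bm{p}_k$ has the same limit.

Let $y_j\neq0$ be the maximizer of $F_*$ on $\cF_j$, and put
\begin{equation}
r_j=p_*-C_*y_j.
\label{eq:residual}
\end{equation}
This vector is orthogonal to $\cF_j$. It lies in $\cF_{j+1}$, since $C_*$ raises the depth by at most one. It follows that $H_{j+1}(k)>H_j(k)$ unless $r_j=0$.

Suppose that $r_j=0$, and choose a word $w$ of maximal depth among those with $\langle e_w,y_j\rangle\neq0$. For $l\geq1$,
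\begin{equation}
c^lc^{l\T}e_{+-w}=c^l\left(e_{-^l+-w}+e_{-^lw}\right)=\sum_{n=0}^l\left(e_{+^n-^n+-w}+e_{+^n-^nw}\right).
\end{equation}
Apart from one copy of $e_w$, every word here is deeper than $w$, and so is the word ${+}{-}w$ itself. Therefore,
\begin{equation}
0=\langle e_{+-w},p_*\rangle=\langle C_*e_{+-w},y_j\rangle=\frac{\alpha\beta}{1-\alpha}\langle e_w,y_j\rangle,
\end{equation}
which is a contradiction.
\end{proof}

The gap $M(k)-H_1(k)$ can be arbitrarily close to $1$. Let $k=0$ and $y=\sum_{i<n}(-1)^i(1-i/n)e_{(+-)^i}$. Then $\|y\|^2\leq n$, and $\|c^{l\T}y\|^2=1/n$ for all $l\geq1$. Optimizing over the multiples of $y$ gives
\begin{equation}
M(0)\geq\left(1+\beta n+\frac{\beta}{n(1-\alpha)}\right)^{-1}.
\end{equation}
If we choose $\beta=(1-\alpha)^{3/4}$ and $n=\lceil(1-\alpha)^{-1/2}\rceil$, then $M(0)\to1$ and $H_1(0)\to0$ as $\alpha\to1$.

\subsection{Certifiable Memory}
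\label{subsec:certify}
Our main result identifies the numbers in Eq.~(\ref{eq:hj}) with what experiments can certify. Below, $o(1)$ denotes a term that tends to zero in probability.

\begin{theorem}
\label{thm:main}
Fix $j\geq1$, and let $T\leq N$.

(a) If $T/N^{(2j-2)/(2j-1)}\to\infty$, there is a sound estimator with $\hat m\geq H_j(k)-o(1)$ on RGNs. It also satisfies $\hat m\geq h(k)-o(1)$ uniformly over the $(\Lambda,\kappa)$-stable networks, for all $\Lambda$ and $\kappa$.

(b) If $T\leq N^\gamma$ with $\gamma<2j/(2j+1)$, every sound estimator satisfies $\hat m\leq H_j(k)+o(1)$ on RGNs.

(c) A consistent estimator exists if and only if $\log T/\log N\to1$.
\end{theorem}

For $T=\lfloor N^\gamma\rfloor$, the certifiable memory of an RGN is thus exactly $H_j(k)$ when $2j-1<1/(1-\gamma)<2j+1$. In particular, it is the harmonic memory of Ref.~\cite{Haruna2026} for $0<\gamma<2/3$. The case $j=1$ of (a) requires only that $T\to\infty$, however slowly.

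We prove the positive statements here and the negative ones in Sec.~\ref{subsec:hidden}. The estimator combines random probing~\cite{Hutchinson1989} with products of independent covariance estimates, as in Ref.~\cite{Kong2018}.

\begin{proof}[Proof of (a) and of sufficiency in (c)]
We first estimate $\bm{v}^\T w(W)\bm{v}$ for a word of depth $d$. This number has the form
\begin{equation}
(W^{b_0}\bm{v})^\T\left(W^{a_1}W^{b_1\T}\right)\cdots\left(W^{a_d}W^{b_d\T}\right)W^{a_0}\bm{v}.
\end{equation}
The two end vectors are obtained exactly by repeated probing. We replace each factor $W^aW^{b\T}$ by
\begin{equation}
\frac1n\sum_{i=1}^n(W^a\bm{g}_i)(W^b\bm{g}_i)^\T=W^a(I+R)W^{b\T},
\end{equation}
using $n\leq N$ new standard Gaussian vectors $\bm{g}_i$ for each factor. This takes $n\max(a,b)$ steps.

The matrix $R=\frac1n\sum_i\bm{g}_i\bm{g}_i^\T-I$ satisfies $\E\|R\bm{y}\|^2=(N+1)\|\bm{y}\|^2/n$ and $\E(\bm{x}^\T R\bm{y})^2\leq2\|\bm{x}\|^2\|\bm{y}\|^2/n$. We expand the product, and in each term we apply the second bound to the leftmost $R$ and the first to the others. A term with $i\geq1$ such factors has second moment $\Oh(N^{i-1}/n^i)$. The mean squared error is therefore $\Oh(N^{d-1}/n^d)$, with a constant depending only on $\Lambda$ and $d$.

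Put $\omega=T/N^{(2j-2)/(2j-1)}$ and $\ell=\lceil\log\omega\rceil$. Let $\mathcal{U}$ be the set of readouts $\sum_wa_w\,w(W)\bm{v}$, where $w$ runs over the words of depth less than $j$ and length at most $\ell$, and $|a_w|\leq\ell$. There are at most $(\ell+1)^{2j}$ such words.

Cutting the series for $C$ at $l=\ell$ changes $F$ on $\mathcal{U}$ by at most $\ell^{\Oh(1)}\kappa^{2\ell}=o(1)$. The truncated $F$ is a polynomial in the $a_w$ and in $\ell^{\Oh(1)}$ numbers $\bm{v}^\T w(W)\bm{v}$, whose words have length $\Oh(\ell)$ and depth at most $2j-1$. We can estimate all these numbers within $T$ steps with $n=T/\ell^{\Oh(1)}$. Each then has mean squared error $\ell^{\Oh(1)}\omega^{-(2j-1)}$. Let $\hat m$ be the maximum of the estimated polynomial over the $a_w$. Uniformly over the $(\Lambda,\kappa)$-stable networks,
\begin{equation}
\hat m=\max_{\bm{u}\in\mathcal{U}}F(\bm{u})+o(1).
\label{eq:estimator}
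\end{equation}

The estimator is sound because $F\leq m(k)$. The harmonic readout is $\bm{p}_k$ times a coefficient in $[0,1/\beta]$, so it belongs to $\mathcal{U}$ for large $\ell$. Every finitely supported $y\in\cF_j$ is a finite combination of the vectors $w(\sqrt\alpha\,c)e_\emptyset$ with $d(w)<j$, by induction on the word length. For an RGN, $Uy$ is therefore within $o(1)$ of $\mathcal{U}$. Equation~(\ref{eq:limits}) now gives (a).

For (c), put $\eta=1/\|C\|$ and $\bm{u}=\eta\sum_{i<j}(I-\eta C)^i\bm{p}_k$. By Eq.~(\ref{eq:square}),
\begin{equation}
m(k)-F(\bm{u})\leq\beta^{-1}(1-\eta\beta)^{2j}\|\bm{p}_k\|^2.
\label{eq:neumann}
\end{equation}
Cutting the series for $C$ at a large fixed order changes $\bm{u}$ arbitrarily little and places it in $\mathcal{U}$ for large $\ell$. Thus $\max_{\mathcal{U}}F$ tends to $m(k)$ as $j,\ell\to\infty$, uniformly over the $(\Lambda,\kappa)$-stable networks.

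If $\log T/\log N\to1$, then Eq.~(\ref{eq:estimator}) holds for every fixed $j$. We let $j$ grow with $N$ so slowly that $\ell\geq j$ and that, on the $(j,1-1/j)$-stable networks, the error in Eq.~(\ref{eq:estimator}) exceeds $1/j$ with probability at most $1/j$. The resulting estimator is consistent.
\end{proof}

\subsection{An Undetectable Change of the Weights}
\label{subsec:hidden}
The negative statements follow from the existence of a network that imitates an RGN but has less memory.

\begin{theorem}
\label{thm:hidden}
Fix $j\geq1$, $\gamma<2j/(2j+1)$, and $\delta>0$. There are constants $\Lambda$ and $\kappa<1$, and a random matrix $W'$ defined jointly with an RGN $(W,\bm{v})$, such that $W'-W$ has rank one and the following statements hold.

(i) With high probability, $W'$ is $(\Lambda,\kappa)$-stable and the memory function of $(W',\bm{v})$ at delay $k$ is at most $H_j(k)+\delta$.

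(ii) The total variation distance between the laws of the records for $(W,\bm{v})$ and $(W',\bm{v})$ tends to zero, uniformly over the experiments of length $T\leq N^\gamma$.
\end{theorem}

By (i) and Eq.~(\ref{eq:sound}), a sound estimator returns at most $H_j(k)+2\delta$ on $W'$ with high probability. By (ii), it does the same on $W$. This proves Theorem~\ref{thm:main}(b). If $\log T/\log N$ does not tend to $1$, this argument applies along a subsequence for some $j$. A consistent estimator is sound, and $H_j(k)<M(k)$, so no consistent estimator exists. This completes Theorem~\ref{thm:main}(c). The rest of this subsection proves Theorem~\ref{thm:hidden}.

\textit{Construction.} Fix a small $\epsilon>0$. Choose finitely supported vectors $y\in\cF_j$ and $0\neq r\in\cF_{j+1}\cap\cF_j^\perp$ within $\epsilon$ of $y_j$ and $r_j$ in Eq.~(\ref{eq:residual}). Take $U$ from Lemma~\ref{lem:embed} with $D=j+1$, and put $\bm{r}=Ur$. Let $\bm{q}$ be a uniformly random unit vector orthogonal to the range of $U$, and let $\tilde G$ be an independent copy of $G$. For a large constant $\theta$ and a small constant $b>0$, we put $a=\sqrt{1-b^2}$ and
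\begin{equation}
G_\tau=G+\tau\bm{r}\bm{q}^\T\quad(0\leq\tau\leq\theta),\qquad
W=\sqrt\alpha\,(aG+b\tilde G),\qquad
W'=\sqrt\alpha\,(aG_\theta+b\tilde G).
\label{eq:construction}
\end{equation}
Then $(W,\bm{v})$ is an RGN. The added connection feeds noise into the direction $\bm{r}$, which a readout must use in order to improve on $H_j(k)$. The independent part $b\tilde G$ will serve to remove adaptivity.

We need two properties of $G_\tau$. They hold with high probability for fixed $0<t<1$, uniformly in $\tau\in[0,\theta]$.

First, $tG_\tau$ is stable with constants independent of $N$. Fix $\kappa\in(t,1)$. By Eq.~(\ref{eq:transfer}), $\bm{q}^\T(tG)^l\bm{r}=o(1)$ for each $l$. Since $tG$ is stable with a rate smaller than $\kappa$, we obtain
\begin{equation}
s_1=\sum_{l\geq0}\kappa^{-l}\|(tG)^l\|=\Oh(1),\qquad
s_2=\sum_{l\geq0}\kappa^{-l}\left|\bm{q}^\T(tG)^l\bm{r}\right|=o(1).
\end{equation}
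Expanding in the rank-one term gives
\begin{equation}
\sum_{l\geq0}\kappa^{-l}\|(tG_\tau)^l\|\leq s_1+s_1^2\|\bm{r}\|\sum_{i\geq1}\theta^is_2^{i-1}=\Oh(1).
\end{equation}

Second, $G_\tau Ue_w=GUe_w$ for every $w$, and $G_\tau^\T Ue_w=G^\T Ue_w$ if $d(w)<j$. The derivation of Eq.~(\ref{eq:transfer}) therefore gives
\begin{equation}
w(tG_\tau)\,Ue_{w'}=U\,w(tc)e_{w'}+\Ot(N^{-1/2})
\qquad\text{if }ww'={+}^lw''\in\mathcal{V}\text{ with }l\geq0,\ d(w'')<j.
\label{eq:transfer2}
\end{equation}

\textit{Proof of (i).} We first consider the network $\sqrt\alpha\,G_\theta$, and let $\bm{p}_k$, $C$, and $F$ refer to it. By Eq.~(\ref{eq:transfer2}), Eq.~(\ref{eq:limits}) remains true for our $y\in\cF_j$. Hence
\begin{equation}
F(Uy)\leq H_j(k)+o(1),\qquad
\|\bm{p}_k-CUy-\bm{r}\|\leq(1+\|C_*\|)\epsilon+o(1).
\end{equation}
By Eq.~(\ref{eq:c}), $\|C^{-1/2}\|\leq\beta^{-1/2}$ and $\|C^{-1/2}G_\theta\|\leq(\alpha\beta)^{-1/2}$. Since $\theta\bm{r}=G_\theta\bm{q}-G\bm{q}$ and $\|G\|\leq3$ with high probability,
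\begin{equation}
\|C^{-1/2}\bm{r}\|\leq\frac{4}{\theta\sqrt{\alpha\beta}}.
\end{equation}
We choose $\epsilon$ small and $\theta$ large. Equation~(\ref{eq:square}) then bounds the memory function of $\sqrt\alpha\,G_\theta$ by $H_j(k)+\delta/2$.

With these constants fixed, $\|W'-\sqrt\alpha\,G_\theta\|=\Oh(b)$. If $B$ is $(\Lambda,\kappa)$-stable and $\|B'-B\|\leq\eta$, expanding the power gives $\|(B')^l\|\leq\Lambda(\kappa+\Lambda\eta)^l$. For small $b$, the matrix $W'$ is therefore stable, and $\bm{p}_k$ and $C$ change by $\Oh(b)$. So does $m(k)=\bm{p}_k^\T C^{-1}\bm{p}_k$, because $C\succeq\beta I$. A sufficiently small $b$ gives (i). \qed

\textit{Proof of (ii).} We may take $T=\lfloor N^\gamma\rfloor$. We first replace the adaptive experiment by passive observations of an auxiliary network. Fix $\rho\in(a,1)$, and put $\sigma=b\sqrt{1-\rho}$, $K=\lceil\log^2N\rceil$, and $A=(a/\rho)G_\tau$. The matrix $A$ is stable with high probability. With independent $\bm{\omega}_{i,l}\sim\mathcal{N}(0,I/N)$, we define
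\begin{equation}
\bm{\zeta}_{0,l}=A^l\bm{v},\qquad
\bm{\zeta}_{i,0}=\bm{\omega}_{i,0},\qquad
\bm{\zeta}_{i,l+1}=A\bm{\zeta}_{i,l}+\sigma\bm{\omega}_{i,l+1}\quad(1\leq i\leq2T).
\label{eq:chains}
\end{equation}
Let $\Gamma_\tau$ be the Gram matrix of the vectors $\bm{\zeta}_{i,l}$ with $0\leq i\leq2T$ and $0\leq l\leq K$. The next two lemmas are proved in Appendices~\ref{sec:a2} and~\ref{sec:a3}.

\begin{lemma}
\label{lem:simulate}
Uniformly over the experiments of length $T$, the total variation distance in Theorem~\ref{thm:hidden}(ii) is at most that between the laws of $\Gamma_0$ and $\Gamma_\theta$, plus $o(1)$.
\end{lemma}

\begin{lemma}
\label{lem:ward}
Fix $j\geq1$. Let $V\subset\mathbb{R}^N$ be a subspace of dimension $\Ot(1)$, with orthogonal projection $P_V$. Let $X$ be a centered Gaussian $N\times n$ matrix, $n\leq N$, with covariance operator $\mathcal{S}\xi=\sum_\nu S_\nu\xi B_\nu$. Here the $S_\nu$ depend smoothly on $\tau$, while $V$ and the $B_\nu$ do not depend on it. Assume the following.

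(1) $\mathcal{S}$ is bounded below by a positive constant. The sum has $\Ot(1)$ terms, $\|S_\nu\|=\Ot(1)$, and $\|B_\nu\|_F\leq\sqrt n$, where $\|\cdot\|_F$ is the Frobenius norm.

(2) Each $dS_\nu/d\tau$ is a sum of $\Ot(1)$ matrices $\bm{f}\bm{g}^\T$ with $\|\bm{f}\|,\|\bm{g}\|=\Ot(1)$. These vectors satisfy
\begin{equation}
\|P_VS\bm{f}\|+\|P_VS\bm{g}\|=\Ot(N^{-1/2})
\label{eq:far}
\end{equation}
whenever $S$ is a product of at most $j-1$ of the matrices $S_\nu$ and $S_\nu^\T$, including $S=I$.

Let $\phi$ be a measurable function with values in $[0,1]$ such that $\phi(OX)=\phi(X)$ for all orthogonal $O$ that fix $V$ pointwise. Then, uniformly in $\phi$,
\begin{equation}
\left|\frac{d}{d\tau}\E\,\phi(X)\right|=\Ot\left(\sqrt{n/N}+\sqrt n\,(n/N)^j\right).
\label{eq:ward}
\end{equation}
\end{lemma}

We condition on $(G,\bm{v},\bm{q})$ in the event of high probability found above, with $t=a/\rho$. Let $V=\operatorname{span}\{Ue_{+^l}:l\leq K\}$. By Lemma~\ref{lem:embed} and $\bm{q}\perp V$, the vectors $\bm{\zeta}_{0,l}$ lie in $V$ and do not depend on $\tau$. Let $X$ have the $n=2T(K+1)$ columns $\sqrt N\bm{\zeta}_{i,l}$ with $i\geq1$. The indicator of any event concerning $\Gamma_\tau$ is then an invariant function $\phi(X)$ that does not depend on $\tau$.

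Columns with different $i$ are independent, and
\begin{equation}
N\,\E\left[\bm{\zeta}_{i,l}\bm{\zeta}_{i,l'}^\T\right]=A^lA^{l'\T}+\sigma^2\sum_{s=1}^{\min(l,l')}A^{l-s}A^{(l'-s)\T}.
\end{equation}
We may thus take each $S_\nu$ to be a multiple of some $A^sA^{s'\T}$ with $s,s'\leq K$. Each $B_\nu$ has $2T$ entries equal to $1$ and all other entries equal to $0$. The $\bm{\omega}_{i,l}$ are recovered from the $\bm{\zeta}_{i,l}$ by a linear map of norm at most $(1+\|A\|)/\sigma$, which bounds $\mathcal{S}$ from below. This verifies (1).

Differentiating $A^sA^{s'\T}$ produces outer products of vectors of the forms $A^{l_1}\bm{r}$ and $A^{l_1}A^{l_2\T}\bm{q}$, with $l_1,l_2\leq K$. Let $S$ be as in (2), and put $\bm{e}=A^{l_1\T}S^\T Ue_{+^l}$ with $l\leq K$. The coordinates that occur in Eq.~(\ref{eq:far}) are $\bm{r}^\T\bm{e}$ and $\bm{q}^\T A^{l_2}\bm{e}$. The word that defines $\bm{e}$ has depth less than $j$ and length $\Oh(K)$. By Eq.~(\ref{eq:transfer2}), up to errors $\Ot(N^{-1/2})$, the vector $\bm{e}$ lies in $U\cF_j$ and $A^{l_2}\bm{e}$ lies in the range of $U$. These two spaces are orthogonal to $\bm{r}$ and $\bm{q}$, respectively. This verifies (2).

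Since $n=\Ot(N^\gamma)$ and $(2j+1)\gamma<2j$, the right-hand side of Eq.~(\ref{eq:ward}) tends to zero. We integrate over $\tau\in[0,\theta]$ and average over $(G,\bm{v},\bm{q})$. The laws of $\Gamma_0$ and $\Gamma_\theta$ are then at total variation distance $o(1)$, and Lemma~\ref{lem:simulate} gives (ii). \qed

\section{Concluding Remarks}
\label{sec:conclusion}
The obstruction found here comes from the fact that a network can only be run forward. If products with $W^\T$ were also available, Eq.~(\ref{eq:neumann}) would give $m(k)$ to any fixed accuracy in a number of steps independent of $N$. Without them, each occurrence of $WW^\T$ has to be bridged by random probes, and the depth of a word counts these occurrences. The lack of access to an adjoint has been studied for operator learning by Boull\'e et al.~\cite{Boulle2024}. Theorem~\ref{thm:main} gives its cost for short-term memory.

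The results also give a practical meaning to the equality cases examined by Haruna and Nakajima~\cite{Haruna2026}. For stable networks with $m(k)-h(k)\to0$, such as distributed shift registers, the whole memory function is certified by experiments whose length grows arbitrarily slowly. For RGNs, the same task requires $N^{1-o(1)}$ steps.

Several of our methods have close predecessors. Lemma~\ref{lem:embed} is a quantitative form of the limit in Ref.~\cite{Voiculescu1991}, proved by Gaussian conditioning as in Ref.~\cite{Bolthausen2014}. The idea of simulating adaptive probes from Krylov sequences is that of Ref.~\cite{Chewi2023}. What allows short sequences here is the splitting of the Gaussian matrix in Eq.~(\ref{eq:construction}), which makes the coefficients in the simulation decay geometrically. The recursion behind Lemma~\ref{lem:ward} is of the Schwinger--Dyson type used for integrals over compact groups~\cite{Collins2009}. Indistinguishability through the matching of low-order moments appears in Refs.~\cite{Verzelen2018,Kong2018} and, for quantum states, in Ref.~\cite{Fanizza2026}.

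Our theorems concern linear networks with a full readout and fixed $\alpha$, $\beta$, and $k$. The thresholds are located up to factors $N^{o(1)}$, and we do not describe the behavior at the jumps. The constant $\Lambda$ in Theorem~\ref{thm:hidden} depends on $\delta$, so a numerical bound on $\Lambda$ known in advance may allow more to be certified. A step of a nonlinear echo-state network also uses a single product with $W$, and hence Theorem~\ref{thm:hidden}(ii) applies to it. We have not determined how the change of weights affects its memory.

In summary, the harmonic memory is exactly the part of the memory of a linear RGN that a sound experiment of length $N^\gamma$ with $0<\gamma<2/3$ can certify. The rest becomes accessible in infinitely many steps as $\gamma$ approaches $1$.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}
\label{sec:a1}
We order $\mathcal{V}$ so that $\emptyset,+,++,\dots$ come first and each word $\pm w$ comes after $w$. Put $\bm{e}_\emptyset=\bm{v}$. At step $+w$, we reveal $G\bm{e}_w$ and let $\bm{e}_{+w}$ be its normalized component orthogonal to all vectors defined so far. At step $-w$, we do the same with $G^\T\bm{e}_w$. We set $Ue_w=\bm{e}_w$. All claims except Eq.~(\ref{eq:onestep}) are immediate from this construction.

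Consider step $+w$. The other case is symmetric. The information revealed so far consists of the vectors $G\bm{e}_{w'}$ with $+w'$ earlier and $G^\T\bm{e}_{w'}$ with $-w'$ earlier. The $\bm{e}_{w'}$ of the first kind are orthogonal to $\bm{e}_w$. Let $P$ be the projection onto the orthogonal complement of the $\bm{e}_{w'}$ of the second kind. Conditionally on the past, $PG\bm{e}_w\sim\mathcal{N}(0,P/N)$.

By Gaussian tail bounds, the following therefore holds at all $\Ot(1)$ steps with high probability. The coordinate of $G\bm{e}_w$ along $\bm{e}_{+w}$ is $1+\Ot(N^{-1/2})$. Its coordinate along an earlier $\bm{e}_{w'}$ is $\Ot(N^{-1/2})$ if step $-w'$ has not yet been taken. Its coordinates along later vectors vanish.

If step $-w'$ has been taken, the coordinate along $\bm{e}_{w'}$ equals $\bm{e}_w^\T G^\T\bm{e}_{w'}$. It is zero if $w$ comes after $-w'$, and it is $1+\Ot(N^{-1/2})$ if $w=-w'$. If $w$ comes before $-w'$, it was one of the Gaussian coordinates at step $-w'$, since step $+w$ had not been taken then. In that case it is $\Ot(N^{-1/2})$. Comparison with Eq.~(\ref{eq:fock}) proves Eq.~(\ref{eq:onestep}). \qed

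\section{Proof of Lemma~\ref{lem:simulate}}
\label{sec:a2}
We drop the factor $\sqrt\alpha$, so the responses are $\bm{y}_t=(aG_\tau+b\tilde G)\bm{x}_t$ with $\tau\in\{0,\theta\}$. By linearity, we may assume that the probes are orthonormal.

First, we bring the experiment into a normal form. The joint law of the matrix and $\bm{v}$ is invariant under rotations. We may therefore run the experiment in a frame rotated by an independent Haar matrix $O$, without changing the law of its record. We sample $O$ gradually. When $O$ is known on a subspace, it sends a new orthogonal unit vector to a uniform unit vector orthogonal to the image of that subspace, and the same holds for $O^\T$.

In the frame of the network, each probe is thus a combination of $\bm{v}$, the earlier probes and responses, and one new uniform direction orthogonal to them. This direction can be obtained by projecting an independent vector $\bm{g}_t\sim\mathcal{N}(0,I/N)$. The record in the rotated frame can be generated from the inner products of these vectors and private random numbers. Put
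\begin{equation}
Z_t=(\bm{v},\bm{g}_1,\dots,\bm{g}_T,\bm{y}_1,\dots,\bm{y}_t).
\end{equation}
We may then assume that $(\bm{x}_1,\dots,\bm{x}_t)=Z_{t-1}B_t$, where the matrix $B_t$ is determined by $Z_{t-1}^\T Z_{t-1}$ and the private random numbers. The record is likewise determined by $Z_T^\T Z_T$ and these numbers.

We stop the experiment, and record this fact, as soon as the smallest singular value of $Z_t$ is less than $\sqrt\rho$. Until then, $\|B_t\|\leq\rho^{-1/2}$, because the probes are orthonormal. For $\tau=0$, the matrix $aG+b\tilde G$ is distributed as $G$, so the $\bm{g}_t$ and $\bm{y}_t$ are independent $\mathcal{N}(0,I/N)$ vectors. Since $T=o(N)$, the probability of stopping is $o(1)$ for $\tau=0$.

Second, we simulate the stopped experiment from $\Gamma_\tau$. For an array $f=(f_{i,l})$ with $0\leq i\leq2T$ and $0\leq l\leq K$, we write
\begin{equation}
\bm{\zeta}[f]=\sum_{i\geq0}\sum_lf_{i,l}\,\bm{\zeta}_{i,l},\qquad
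\bm{\omega}[f]=\sum_{i\geq1}\sum_lf_{i,l}\,\bm{\omega}_{i,l}.
\end{equation}
We call $l$ the level, and let $f^{(l)}$ be the part of $f$ at level $l$. Let $J$ raise the level by one and discard level $K$. Let $J_1$ be $J$ followed by deletion of the entries with $i=0$. Equation~(\ref{eq:chains}) gives
\begin{equation}
\rho\,\bm{\zeta}[Jf]=aG_\tau\,\bm{\zeta}[f-f^{(K)}]+\rho\sigma\,\bm{\omega}[J_1f].
\label{eq:shift}
\end{equation}

The simulation stores each vector as an array. It starts with $\bm{v}=\bm{\zeta}_{0,0}$ and $\bm{g}_i=\bm{\zeta}_{i,0}$ for $1\leq i\leq T$. It answers a probe $\bm{x}_t=\bm{\zeta}[f_t]$ with
\begin{equation}
\bm{y}_t=\bm{\zeta}[\rho Jf_t+d_t].
\label{eq:answer}
\end{equation}
Here $d_t$ is supported on the entries $(i,0)$ with $T<i\leq T+t$. To define it, we form the matrices $F_t=(f_1,\dots,f_t)$ and $D_t=(d_1,\dots,d_t)$, and take $D_t$ to be the upper triangular Cholesky factor in
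\begin{equation}
D_t^\T D_t=b^2I-\rho^2\sigma^2(J_1F_t)^\T(J_1F_t).
\label{eq:cholesky}
\end{equation}
Adding a column does not alter the earlier columns of this factor.

We check by induction on $t$ that the right-hand side of Eq.~(\ref{eq:cholesky}) is positive definite. In the matrix of arrays that represents $Z_{t-1}$, the part at level $0$ has norm at most $1$, since $\|D_{t-1}\|\leq b$. The part at level $l\geq1$ has norm $\rho\|F_{t-1}^{(l-1)}\|$. Multiplication by $B_t$ gives, inductively,
\begin{equation}
\|F_t^{(l)}\|\leq\rho^{(l-1)/2},\qquad\text{and hence}\qquad
\rho^2\sigma^2\|F_t\|^2\leq\frac{\rho\sigma^2}{1-\rho}=\rho b^2<b^2.
\label{eq:decay}
\end{equation}
The simulation is thus well defined. It needs only inner products of the vectors $\bm{\zeta}[f]$. Its record is therefore a function of $\Gamma_\tau$ and the private random numbers, and this function does not depend on $\tau$.

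Third, we compare the simulated and the real record. We condition on $G_\tau$, $\bm{v}$, and the private random numbers, with $A$ stable. We call $\bm{g}_1,\dots,\bm{g}_T$ and the vectors $(\bm{y}_t-aG_\tau\bm{x}_t)/b$ the innovations. The stopped record is the same function of the innovations in both cases. In the real experiment, the innovations are independent $\mathcal{N}(0,I/N)$ vectors, since the probes are orthonormal.

In the simulation, Eqs.~(\ref{eq:shift}) and (\ref{eq:answer}) give
\begin{equation}
\bm{y}_t-aG_\tau\bm{x}_t=\bm{\omega}[\rho\sigma J_1f_t+d_t]-aG_\tau\,\bm{\zeta}[f_t^{(K)}].
\end{equation}
By Eq.~(\ref{eq:cholesky}), the arrays $\rho\sigma J_1f_t+d_t$ have norm $b$ and are mutually orthogonal. They are also orthogonal to the arrays of the $\bm{g}_i$. The last term is controlled by Eq.~(\ref{eq:decay}).

Let $\bm{\omega}$ be the vector of all $\bm{\omega}_{i,l}$. The $s$th innovation has the form $L_s\bm{\omega}+\bm{o}_s$, where the linear map $L_s$ and the offset $\bm{o}_s$ are determined by the earlier innovations. The stacked maps $L$ and offsets $\bm{o}$ satisfy
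\begin{equation}
\|LL^\T-I\|+\|\bm{o}\|\leq\eta,\qquad\eta=\Oh(\rho^{K/2}).
\end{equation}
By Gaussian conditioning, the $s$th innovation given the earlier ones is Gaussian. Its mean has norm $\Oh(\eta)(1+\|\bm{\omega}\|)$, and its covariance is $(I+\Oh(\eta))/N$. Its relative entropy with respect to $\mathcal{N}(0,I/N)$ is therefore $\Oh(N\eta^2)(1+\|\bm{\omega}\|^2)$. By the chain rule, the total relative entropy is $\Oh(NT^2K\eta^2)$. This is $o(1)$ because $K\geq\log^2N$.

By Pinsker's inequality, the real and the simulated stopped records are at total variation distance $o(1)$. The distance between the real stopped records for $\tau=0$ and $\tau=\theta$ is thus at most that between the laws of $\Gamma_0$ and $\Gamma_\theta$, plus $o(1)$. Under a maximal coupling of these stopped records, the full records agree whenever the stopped records agree and no stop occurs. Since stopping has probability $o(1)$ for $\tau=0$, the lemma follows. \qed

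\section{Proof of Lemma~\ref{lem:ward}}
\label{sec:a3}
For a homogeneous polynomial $P$ in $\xi\in\mathbb{R}^{N\times n}$, let $[P]$ be the Euclidean norm of its symmetric coefficient tensor. This is at most the norm of any coefficient tensor that represents $P$. All degrees below are at most $4j+2$. Let $\Phi(Y)=\E\,\phi(X+Y)$, which is a smooth function, and define the linear functional
\begin{equation}
\Psi(P)=\left(P(\nabla)\Phi\right)(0).
\end{equation}
If $\mathcal{S}\succeq\lambda I$ and $P$ has degree $d$, then
\begin{equation}
|\Psi(P)|\leq\sqrt{d!}\,\lambda^{-d/2}[P].
\label{eq:hermite}
\end{equation}
Indeed, Gaussian integration by parts writes $\Psi(P)$ as the expectation of $\phi$ times a Hermite polynomial in $\mathcal{S}^{-1/2}X$. The $L^2$ norm of this polynomial is $\sqrt{d!}\,[P\circ\mathcal{S}^{-1/2}]$.

The heat equation for the Gaussian density gives $\frac{d}{d\tau}\E\,\phi=\frac12\Psi(\langle\frac{d\mathcal{S}}{d\tau}\xi,\xi\rangle)$, where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. It is therefore enough to bound $\Psi(P_\Delta)$ for
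\begin{equation}
P_\Delta(\xi)=\langle\Delta\xi B_\nu,\xi\rangle,\qquad\Delta=\bm{f}\bm{g}^\T.
\end{equation}
For any matrix $\Delta$, we have $[P_\Delta]\leq\sqrt n\|\Delta\|_F$. Put $P_\perp=I-P_V$. By Eq.~(\ref{eq:far}) with $S=I$, we may replace $\Delta$ by $P_\perp\bm{f}\bm{g}^\T P_\perp$ at the cost of $\Ot(\sqrt{n/N})$.

First, we express the invariance of $\phi$ as a recursion for $\Psi$. Let $N'=\dim V^\perp$, and take an orthonormal basis $\bm{e}_1,\dots,\bm{e}_{N'}$ of $V^\perp$. For indices $a<b$, put
\begin{equation}
J_{ab}=\bm{e}_a\bm{e}_b^\T-\bm{e}_b\bm{e}_a^\T,\qquad
L_{ab}P=\langle J_{ab}\xi,\nabla P\rangle,\qquad
R_{ab}(\xi)=\langle J_{ab}\mathcal{S}\xi,\xi\rangle.
\end{equation}
For smooth $\phi$, invariance gives $\langle J_{ab}(X+Y),\nabla\phi(X+Y)\rangle=0$. Taking expectations and integrating by parts, we obtain $\langle J_{ab}Y,\nabla\Phi(Y)\rangle+R_{ab}(\nabla)\Phi(Y)=0$. This extends to measurable $\phi$ by isotropic Gaussian smoothing, which preserves invariance. Applying $P(\nabla)$ at $Y=0$ yields
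\begin{equation}
\Psi(L_{ab}P)=\Psi(R_{ab}P).
\label{eq:identity}
\end{equation}

The operators $L_{ab}$ are skew-adjoint with respect to $[\cdot]$, and $\Omega=-\sum_{a<b}L_{ab}^2$ is the Casimir operator of $O(N')$. On tensors of order at most $d<N'/2$, its eigenvalues are of the form $\sum_i\mu_i(\mu_i+N'-2i)$, where $\mu$ is a partition of size at most $d$. Its kernel consists of the $O(N')$-invariant tensors~\cite{Goodman2009}. For large $N$, every nonzero eigenvalue is thus at least $N'-2d\geq N/2$.

Let $\Pi$ be the projection onto this kernel, and let $\Omega^+$ be the pseudoinverse of $\Omega$. Put $Q_{ab}=L_{ab}\Omega^+P$. Then $P=\Pi P-\sum_{a<b}L_{ab}Q_{ab}$ and $\sum_{a<b}[Q_{ab}]^2\leq2[P]^2/N$. By Eq.~(\ref{eq:identity}),
\begin{equation}
\Psi(P)=\Psi(\Pi P)+\Psi(\mathcal{T}P),\qquad\mathcal{T}P=-\sum_{a<b}R_{ab}Q_{ab}.
\end{equation}
Iterating $2j$ times, we find
\begin{equation}
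\Psi(P_\Delta)=\sum_{s=0}^{2j-1}\Psi(\Pi\mathcal{T}^sP_\Delta)+\Psi(\mathcal{T}^{2j}P_\Delta).
\label{eq:expansion}
\end{equation}

Second, we bound $\mathcal{T}$. Only $P_\perp S_\nu$ enters $R_{ab}$. We split it as $P_\perp S_\nu P_\perp+\sum_{\bm{e}}(P_\perp S_\nu\bm{e})\bm{e}^\T$, where $\bm{e}$ runs over an orthonormal basis of $V$. This writes $\mathcal{T}$ as a sum of $\Ot(1)$ elementary operators, in each of which $\mathcal{S}\xi$ is replaced by a single term $Z\xi B_\nu$. An elementary operator depends linearly on one \textit{argument}. The argument is either a matrix $Z$ on $V^\perp$, or a vector $\bm{z}\in V^\perp$ with $Z=\bm{z}\bm{e}^\T$.

Set $Q_{ba}=-Q_{ab}$ and $Q_{aa}=0$. Up to sign and the order of indices, the image of $P$ under an elementary operator has the coefficient tensor $\sum_{a,b}Q_{ab}\otimes\bm{e}_a\otimes Z^\T\bm{e}_b\otimes B_\nu$. The norm of this tensor is at most
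\begin{equation}
\|Z\|\,\|B_\nu\|_F\Big(\sum_{a,b}[Q_{ab}]^2\Big)^{1/2}\leq2\|Z\|\sqrt{n/N}\,[P].
\label{eq:gain}
\end{equation}
By Eq.~(\ref{eq:hermite}), the last term of Eq.~(\ref{eq:expansion}) is therefore $\Ot(\sqrt n\,(n/N)^j)$.

Third, we show that the other terms are $\Ot(\sqrt{n/N})$. Fix $s\leq2j-1$ elementary operators $\mathcal{T}_1,\dots,\mathcal{T}_s$. We regard
\begin{equation}
\Theta=\Pi\,\mathcal{T}_s\cdots\mathcal{T}_1P_\Delta
\end{equation}
as a multilinear function of $\Delta$ and the $s$ arguments, which now range over all matrices on $V^\perp$ and all vectors in $V^\perp$. By Eq.~(\ref{eq:gain}),
\begin{equation}
[\Theta]\leq2^s\sqrt n\,\|\Delta\|_F\qquad\text{if the $s$ arguments have norm at most $1$.}
\label{eq:theta}
\end{equation}

The sum over $a<b$ in the definition of $\mathcal{T}$ does not depend on the basis of $V^\perp$. Hence $\Theta$ is unchanged when $\Delta$ and all arguments are rotated together. By the first fundamental theorem for the orthogonal group, every invariant linear functional on a tensor power of $V^\perp$ is a linear combination of complete contractions~\cite{Goodman2009}. Therefore,
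\begin{equation}
\Theta=\sum_\pi t_\pi\,\Theta_\pi.
\end{equation}
Here $\pi$ runs over the pairings of the indices of $\Delta$ and the arguments, the number $t_\pi$ is the corresponding contraction, and the polynomial $\Theta_\pi$ does not depend on $\Delta$ or on the arguments. A pairing decomposes into cycles and paths. Each cycle contributes to $t_\pi$ the trace of a product of matrices or their transposes. Each path contributes such a product placed between two vector arguments. Let $n_\pi$ be the number of cycles.

We bound $\Theta_\pi$ by evaluating $\Theta$ on test arguments. The pairing $\pi$ has at most $s+1$ pairs. We assign mutually orthogonal subspaces of dimension $N_0=\lfloor N'/(s+1)\rfloor$ to these pairs, and choose a unit vector in each subspace. For a matrix on a cycle, we take an isometry between the subspaces of its two indices, chosen so that the product around the cycle is the identity on the initial subspace. For a matrix on a path, we take the outer product of the two chosen unit vectors. For a vector argument, we take the chosen unit vector.

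With these choices, $t_\pi=N_0^{n_\pi}$. Every other contraction vanishes, because it joins two orthogonal subspaces. The test matrix in the place of $\Delta$ has Frobenius norm $\sqrt{N_0}$ on a cycle and $1$ on a path. Equation~(\ref{eq:theta}) thus gives
\begin{equation}
[\Theta_\pi]=\begin{cases}\Oh\left(\sqrt n\,N^{1/2-n_\pi}\right)&\text{if $\Delta$ is on a cycle,}\\[2pt]\Oh\left(\sqrt n\,N^{-n_\pi}\right)&\text{if $\Delta$ is on a path.}\end{cases}
\end{equation}

We return to the actual arguments and to $\Delta=P_\perp\bm{f}\bm{g}^\T P_\perp$. Every cycle contributes at most $\Ot(N)$ to $t_\pi$, and every path at most $\Ot(1)$. If $\Delta$ is on a cycle, that cycle contributes only $\Ot(1)$, since $\Delta$ has rank at most one. In this case, $|t_\pi|=\Ot(N^{n_\pi-1})$.

If $\Delta$ is on a path, one of the two sides of $\Delta$ contains at most $j-1$ arguments, because $s\leq2j-1$. This side contributes a factor $\bm{e}^\T S^{(1)}P_\perp\cdots S^{(i)}P_\perp\bm{f}$, or the same expression with $\bm{g}$. Here $\bm{e}\in V$, $i\leq j-1$, and each of $S^{(1)},\dots,S^{(i)}$ is some $S_\nu$ or $S_\nu^\T$. We expand each $P_\perp=I-P_V$ and write $\bm{e}^\T=\bm{e}^\T P_V$. Applying Eq.~(\ref{eq:far}) at the rightmost $P_V$ of each term shows that this factor is $\Ot(N^{-1/2})$. In this case, $|t_\pi|=\Ot(N^{n_\pi-1/2})$.

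In both cases, $|t_\pi|\,[\Theta_\pi]=\Ot(\sqrt{n/N})$. Summing over the pairings and the elementary operators, and using Eqs.~(\ref{eq:hermite}) and (\ref{eq:expansion}), we obtain Eq.~(\ref{eq:ward}). \qed

\end{document}
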